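# A Trace-Free Convergence Proof for a Nonmonotone Modified BFGS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini, Bahrami and Amiri proved that their nonmonotone modified BFGS algorithm satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it, with no convexity assumption. Their proof rests on the Byrd–Nocedal theorem, and hence on the trace–determinant potential. We give a self-contained proof that uses no trace recursion, no potential function and no angle estimate. If the gradients stay away from zero, every short step doubles the determinant of the Hessian approximation, which can grow only polynomially. Long steps are then so frequent that the total decrease is infinite, a contradiction. The scaling parameter of the update may be any positive constant, or may vary in a compact subinterval of $(0,\infty)$.

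*Mathematics Subject Classification.* 90C30; 90C53

*Keywords.* Nonconvex optimization, Modified BFGS method, Nonmonotone line search, Global convergence

## 1. Introduction

This paper is concerned with quasi-Newton methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f$ is continuously differentiable and possibly nonconvex. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. The iterates have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k, \tag{2}$$

with a steplength $\alpha_k>0$ and a symmetric positive definite matrix $B_k$. The BFGS update of a matrix $B$ by a pair of vectors $(s,z)$ is

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz}. \tag{3}$$

The classical method uses the pair $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$.

Powell [8] proved that the classical method with a Wolfe line search converges on convex functions, and Dai [4] showed that it can fail on nonconvex ones. Li and Fukushima [7] obtained convergence without convexity by adding a multiple of $s_k$ to $y_k$. Amini, Bahrami and Amiri [1] scaled this modified vector and combined it with the nonmonotone line search of Zhang and Hager [11]. That search accepts a steplength $\alpha$ when

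$$f(x_k+\alpha d_k)\le C_k+\sigma\alpha g_k^Td_k, \tag{4}$$

where $\sigma\in(0,1)$, $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{5}$$

The main result of [1], Theorem 3.6, is the global convergence of the resulting algorithm under a bounded level set and a Lipschitz gradient.

The difficulty in such theorems is that no uniform bounds on the eigenvalues of $B_k$ are available. Powell [8] overcame it by following both the trace and the determinant of $B_k$. Byrd and Nocedal [3] merged the two into the potential $\operatorname{tr}B-\ln\det B$. Under uniform bounds on the update pairs, they deduced that on a fixed fraction of the iterations the angle between $d_k$ and $-g_k$ stays away from $\pi/2$, while $s_k^TB_ks_k/\|s_k\|^2$ stays between two positive constants. This theorem, quoted without proof, carries the main weight in [1].

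More recent analyses of convex problems work with the potential directly; see Jin, Jiang and Mokhtari [6] and Ding et al. [5]. The closest to the present setting is that of Rodomanov [10, Theorem 4.12], who treats backtracking from the unit step for strongly convex functions. All these arguments use the negative term of the trace recursion to control $\|B_ks_k\|^2/s_k^TB_ks_k$, and then combine that control with the determinant.

We show that the theorem of [1] needs no such control. Besides the determinant formula, it is enough to know that $\|B_k\|=O(k)$, which follows by discarding the negative term of (3). Suppose that the gradients stay away from zero, and call a step long if $\alpha_k$ is at least a suitable constant. The proof consists of three observations.

1. A short step at least doubles $\det B_k$, and a long step divides it by at most $O(k)$.
2. Since $\det B_k=O(k^n)$, at least $K/(2\ln K)$ of the first $K$ steps are long when $K$ is large.
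3. A long step lowers $C_k$ by at least a constant times $1/k$, so these decreases have an infinite sum.

Two ideas here are due to Powell. The comparison of a product of determinant ratios with an upper bound on the determinant comes from [8]. The observation that linear growth of $\|B_k\|$ can be tolerated comes from his work on trust region methods [9]. To our knowledge, they have not previously been combined to remove the trace recursion from a BFGS line search analysis.

Section 2 recalls the algorithm, Section 3 contains the complete proof, and Section 4 compares it with the earlier ones.

## 2. The Nonmonotone Modified BFGS Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. For constants $\bar C,\mu>0$, the vector of Li and Fukushima is

$$y_k^*=y_k+t_k^*s_k,\qquad t_k^*=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},\,0\Big\}. \tag{6}$$

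The update of [1] multiplies the term $y_k^*y_k^{*T}/s_k^Ty_k^*$ by a parameter $\tau_k>0$. This is formula (3) for the pair $(s_k,z_k)$ with $z_k=\tau_ky_k^*$. By (6),

$$s_k^Tz_k\ge\tau_k\bar C\|g_k\|^\mu\|s_k\|^2. \tag{7}$$

The parameter may be constant, or may vary subject to

$$0<\tau_{\min}\le\tau_k\le\tau_{\max}<\infty. \tag{8}$$

**Algorithm N-MBFGS** ([1]).

**Input.** A point $x_0$, a symmetric positive definite matrix $B_0$, and constants $\sigma,\rho\in(0,1)$, $\bar C,\mu>0$ and $\epsilon\ge0$.

**Step 0.** Put $k=0$, $C_0=f_0$ and $Q_0=1$.

**Step 1.** Stop if $\|g_k\|\le\epsilon$.

**Step 2.** Put $d_k=-B_k^{-1}g_k$.

**Step 3.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (4), and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Choose $\tau_k$ subject to (8), and obtain $B_{k+1}$ from $B_k$ by (3) with the pair $(s_k,z_k)$.

**Step 5.** Compute $Q_{k+1}$ and $C_{k+1}$ by (5), increase $k$ by one, and return to Step 1.

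**Remark 2.1.** In [1] the parameter is described only as an appropriate $\tau>0$, and it is constant in the experiments. Condition (8) is what the proof there requires, since the Byrd–Nocedal theorem has to be applied to the pairs $(s_k,\tau_ky_k^*)$. Any adaptive choice, including the one suggested in [1, Remark 2.1], is covered once it is safeguarded to satisfy (8).

**Remark 2.2.** Without some restriction on $\tau_k$, convergence fails. Take $n=1$, $f(x)=x^2/2$, $x_0=1$ and $B_0=4$. Here $B_{k+1}=\tau_k(1+t_k^*)$, so positive parameters can be chosen to make $B_k=2^{k+2}$. Then $x_{k+1}=(1-\alpha_k2^{-k-2})x_k$ with $0<\alpha_k\le1$. Hence $g_k=x_k\ge1-\sum_{j\ge0}2^{-j-2}=1/2$ for every $k$.

## 3. Convergence Analysis

The assumptions on the function in (1) are those of [1].

**(H1)** The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.

**(H2)** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\mathcal L$.

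We use the notation

$$\delta_k=-g_k^Td_k=d_k^TB_kd_k=g_k^TB_k^{-1}g_k.$$

The three lemmas below are standard facts about a single update or line search, and are proved for completeness. The first uses the product form of the update, which goes back to Brodlie, Gourlay and Greenstadt [2]. The second follows Zhang and Hager [11].

**Lemma 3.1.** *Let $B$ be symmetric positive definite and let $s^Tz>0$. Then the matrix $B_+$ in (3) is symmetric positive definite, and*

$$\det B_+=\frac{s^Tz}{s^TBs}\det B,\qquad \|B_+\|\le\|B\|+\frac{\|z\|^2}{s^Tz}. \tag{9}$$

*Proof.* Put $\beta=s^TBs$ and $w=z/\sqrt{\beta\,s^Tz}-Bs/\beta$. Expanding the product gives

$$(I+ws^T)B(I+ws^T)^T=B-\frac{Bss^TB}{\beta}+\beta\Big(w+\frac{Bs}{\beta}\Big)\Big(w+\frac{Bs}{\beta}\Big)^T=B_+.$$

Since $\det(I+ws^T)=1+s^Tw=\sqrt{s^Tz/\beta}>0$, positive definiteness and the determinant formula follow. The norm bound holds because $0\prec B_+\preceq B+zz^T/s^Tz$. ∎

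**Lemma 3.2.** *Under H1, Algorithm N-MBFGS is well defined, every $B_k$ is positive definite, and $f_k\le C_k\le f_0$. In particular, $x_k\in\mathcal L$. Moreover,*

$$\sum_k\alpha_k\delta_k<\infty. \tag{10}$$

*Proof.* Suppose that $B_k$ is positive definite and $f_k\le C_k$, as is true for $k=0$, and that the algorithm does not stop at $x_k$. Then $\delta_k>0$. As $f(x_k+\alpha d_k)=f_k-\alpha\delta_k+o(\alpha)$, all small $\alpha>0$ satisfy (4), so Step 3 terminates. By (7) and Lemma 3.1, $B_{k+1}$ is positive definite.

From (5) we have $1\le Q_{k+1}\le\sum_{j\ge0}\eta_{\max}^j=1/(1-\eta_{\max})$ and

$$C_{k+1}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}.$$

Since $C_k-f_{k+1}\ge\sigma\alpha_k\delta_k$ by (4), it follows that

$$f_{k+1}\le C_{k+1}\le C_k-\sigma(1-\eta_{\max})\alpha_k\delta_k.$$

This completes the induction. Summing the last inequality gives (10), because $C_k\ge f_k$ and $f$ is bounded below on the compact set $\mathcal L$. ∎

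**Lemma 3.3.** *Assume H1 and H2, and put $\kappa=L/(\rho(1-\sigma))$. If $\alpha_k<1$, then*

$$s_k^TB_ks_k\le\kappa\,\alpha_k\|s_k\|^2. \tag{11}$$

*Proof.* Let $\varphi(t)=f(x_k+td_k)+\sigma t\delta_k$. The trial step $\alpha_k/\rho$ was rejected, so $\varphi(\alpha_k/\rho)>C_k\ge\varphi(0)$. Also $\varphi'(0)=-(1-\sigma)\delta_k<0$. Thus $\varphi$ attains its minimum over $[0,\alpha_k/\rho]$ at an interior point $t$.

At this point $\varphi'(t)=0$ and $f(x_k+td_k)\le\varphi(t)\le f_k$, so $x_k+td_k\in\mathcal L$. By H2,

$$(1-\sigma)\,d_k^TB_kd_k=\varphi'(t)-\varphi'(0)=\big(g(x_k+td_k)-g_k\big)^Td_k\le\frac{L\alpha_k}{\rho}\|d_k\|^2.$$

Multiplying by $\alpha_k^2/(1-\sigma)$ gives (11). ∎

We can now prove Theorem 3.6 of [1].

**Theorem 3.4.** *Assume H1 and H2, and let the parameters of Algorithm N-MBFGS satisfy (5) and (8). If the algorithm does not stop, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

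*In particular, it stops after finitely many iterations whenever $\epsilon>0$.*

*Proof.* Suppose that the algorithm does not stop and that the lower limit is positive. No $g_k$ vanishes, so there is $\zeta>0$ with $\|g_k\|\ge\zeta$ for all $k$. Let $G=\max_{\mathcal L}\|g\|$. By (6), (7), (8) and $\|y_k\|\le L\|s_k\|$,

$$s_k^Tz_k\ge m\|s_k\|^2,\qquad\|z_k\|\le c\|s_k\|,$$

where $m=\tau_{\min}\bar C\zeta^\mu$ and $c=\tau_{\max}(2L+\bar CG^\mu)$. With $b=\|B_0\|+c^2/m$, Lemma 3.1 therefore gives, for $k\ge1$,

$$\|B_k\|\le bk,\qquad \frac{\det B_{k+1}}{\det B_k}\ge\frac{m\|s_k\|^2}{s_k^TB_ks_k}. \tag{12}$$

Put $\bar\alpha=\min\{1,m/(2\kappa)\}$, and let $J=\{k\ge1:\alpha_k\ge\bar\alpha\}$ be the set of long steps.

*Short steps double the determinant.* If $k\ge1$ is not in $J$, the ratio in (12) is at least $2$, by Lemma 3.3. If $k\in J$, the ratio is still at least $m/(bk)$, by the norm bound.

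*Long steps are frequent.* Let $N_K$ be the number of elements of $J$ in $\{1,\dots,K\}$. Multiplying the ratios for $k=1,\dots,K$, we obtain

$$2^{K-N_K}\Big(\frac{m}{bK}\Big)^{N_K}\det B_1\le\det B_{K+1}\le\big(b(K+1)\big)^n.$$

Taking logarithms gives $N_K\ln(2bK/m)\ge K\ln2-O(\ln K)$. Since $\ln 2>1/2$, there is $K_0\ge2$ such that

$$N_K\ge\frac{K}{2\ln K}\qquad\text{for all }K\ge K_0. \tag{13}$$

*Long steps give an infinite decrease.* From $1/k=\sum_{K\ge k}1/(K(K+1))$ and (13),

$$\sum_{k\in J}\frac1k=\sum_{K\ge1}\frac{N_K}{K(K+1)}\ge\sum_{K\ge K_0}\frac{1}{2(K+1)\ln K}=\infty.$$

On the other hand, every $k\in J$ satisfies

$$\alpha_k\delta_k=\alpha_k\,g_k^TB_k^{-1}g_k\ge\frac{\bar\alpha\|g_k\|^2}{\|B_k\|}\ge\frac{\bar\alpha\zeta^2}{bk}.$$

Hence $\sum_k\alpha_k\delta_k=\infty$, which contradicts (10). ∎

## 4. Conclusions

The convergence theorem of Amini, Bahrami and Amiri has been proved under H1, H2 and the parameter condition (8) implicit in their analysis, without quoting any result on quasi-Newton methods or line searches.

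The facts in Lemmas 3.1–3.3 are also needed, in the same or a stronger form, by the earlier proof once its citations are unfolded. That proof needs in addition the exact trace recursion, the potential $\operatorname{tr}B-\ln\det B$, the splitting of its increment into an angle term and a remainder, and uniform bounds on a fixed fraction of the iterations. Rodomanov's treatment of backtracking [10], which could be adapted to this algorithm, dispenses with the last of these and keeps the other three. Here all four are replaced by one product of determinant ratios and the divergence of $\sum 1/(K\ln K)$.

The simplification concerns the qualitative theorem. Potential arguments give more information about the iterations and lead to convergence rates on convex problems [5, 6, 10], which we do not claim.
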